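\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Log Probability Weighted Moment Estimators for Dependent Data: Normal Approximation at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Caeiro and Prata Gomes proved that their log probability weighted moment estimators of the extreme value index and of extreme quantiles are asymptotically normal, for independent and identically distributed data under a second order condition. We prove a finite sample Berry--Esseen inequality that requires neither independence, nor identical distributions, nor a second order condition. Both of its terms are of optimal order. For a class of time series containing heavy-tailed ARMA and GARCH(1,1) processes, we obtain the asymptotic variance explicitly. Under the original conditions on the tail and on the number $k$ of order statistics, the error of the normal approximation is then $O(k^{-1/2})$, as for an independent strict Pareto sample. The same rate holds after a studentization with no tuning parameter other than $k$.}

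\section{Introduction}
Let $X_1,\dots,X_n$ be random variables with order statistics $X_{1:n}\le\dots\le X_{n:n}$. Let $F$ be the average of their distribution functions, and put $U(t):=\inf\{x:F(x)\ge1-1/t\}$, $t>1$. A fixed $F$ has a heavy right tail, with extreme value index (EVI) $\gamma>0$, if
\begin{equation}\label{first}
\lim_{t\to\infty}U(tx)/U(t)=x^\gamma,\qquad x>0.
\end{equation}
The second order condition asks, in addition, that
\begin{equation}\label{second}
\lim_{t\to\infty}\frac{\ln U(tx)-\ln U(t)-\gamma\ln x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0,
\end{equation}
where $A(t)\to0$ and $|A|$ is regularly varying with index $\rho\le0$. In asymptotic statements $k$ is intermediate, i.e., $k\to\infty$ and $k/n\to0$.

To estimate $\gamma$ and the quantile $q_p=U(1/p)$, Caeiro and Prata Gomes (2014) introduced the Pareto log probability weighted moment (PLPWM) estimators, which can be written as
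\begin{align}
\hat\gamma&:=\frac1k\sum_{i=1}^k\Big(2-4\frac{i-1}{k-1}\Big)\ln X_{n-i+1:n},\label{evi}\\
\ln\hat Q(p)&:=\frac1k\sum_{i=1}^k\ln X_{n-i+1:n}+(L-1)\hat\gamma,\qquad L:=\ln\frac{k}{np}.\label{quant}
\end{align}
Their Theorem 3.1, proved for independent and identically distributed (i.i.d.) data under \eqref{second}, gives
\begin{equation}\label{old}
\hat\gamma\overset d=\gamma+\frac{2\gamma}{\sqrt{3k}}Z_k+b_\rho A(n/k)(1+o_p(1)),\qquad b_\rho:=\frac2{(1-\rho)(2-\rho)},
\end{equation}
with $Z_k$ asymptotically standard normal. Their Theorem 3.2 transfers this limit to $\hat Q(p)$. They mention dependent data, but their proofs use independence.

For i.i.d.\ data, expansions like \eqref{old} are available for many related estimators; see Cs\"org\H o \emph{et al.} (1985), Caeiro \emph{et al.} (2021) and Henriques-Rodrigues \emph{et al.} (2026). Cs\"org\H o and Viharos (1997) showed that least squares estimators, unlike the Hill estimator, can always be centred to be asymptotically normal under \eqref{first} alone. Edgeworth expansions for the Hill estimator are in Cheng and Pan (1998) and Haeusler and Segers (2007), and deviation inequalities are in Boucheron and Thomas (2015) and Lederer \emph{et al.} (2025). All these results concern i.i.d.\ samples.

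For time series, asymptotic normality of tail estimators has been proved under mixing conditions (Hsing, 1991; Drees, 2000, 2003; Chavez-Demoulin and Guillou, 2018; Kulik and Soulier, 2020) and under near epoch dependence (Hill, 2010). Einmahl and He (2023) treat independent heterogeneous data. These are limit theorems without a rate. We know of no Berry--Esseen bound of optimal order for an EVI or extreme quantile estimator under serial dependence.

In Section 2 we write the PLPWM estimators in terms of exceedance counts and define a measure of dependence. In Section 3 we prove such a bound, specialize it to stationary sequences, studentize it, show that it is sharp, and revisit the comparison with the Hill estimator. Section 4 checks the assumptions for ARMA and GARCH processes.

\section{Log Probability Weighted Moments and Exceedance Counts}
Let $2\le k<n$ and $t:=n/k$. Assume that $U(t)>0$ and $E\ln\max(X_l,1)<\infty$ for all $l$. A \emph{weight} is a continuous function $w$ on $[0,\infty)$ with $w(0)=0$ that is constant on $[1,\infty)$ and is $C^2$ on $[0,1]$, with $|w'|,|w''|\le8$. By $w'$ we mean the right derivative, so $w'=0$ on $[1,\infty)$. Define
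\begin{equation}\label{T}
T:=\sum_{i=1}^k\Big\{w\Big(\frac ik\Big)-w\Big(\frac{i-1}k\Big)\Big\}\ln X_{n-i+1:n},\qquad
\mu:=\int_0^1w'(x)\ln U(t/x)\,dx.
\end{equation}
Statistics may be given any value when $X_{n-k+1:n}\le0$. With $w_0(x):=2x(1-x)$, the two cases of main interest are, for $0\le x\le1$,
\begin{equation}\label{cases}
\begin{aligned}
T&=\hat\gamma,& w(x)&=\tfrac k{k-1}w_0(x),\\
T&=L^{-1}\ln\hat Q(p),\quad& w(x)&=\tfrac xL+\big(1-\tfrac1L\big)\tfrac k{k-1}w_0(x)\qquad(L\ge1).
\end{aligned}
\end{equation}

Fix $\gamma>0$. In finite sample statements it is just a scale, and under \eqref{first} it is the EVI. For $y\ge-1$ put
\[
Y_l:=\frac1\gamma\ln\max\Big(\frac{X_l}{U(t)},e^{-\gamma}\Big),\qquad
N(y):=\#\{l:Y_l>y\},\qquad s(y):=\frac{EN(y)}k.
\]
Thus $s(y)=t\{1-F(U(t)e^{\gamma y})\}$ and, for $0<x<t$,
\begin{equation}\label{inv}
s(y)>x\iff U(t)e^{\gamma y}<U(t/x).
\end{equation}
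In particular $s>1$ on $[-1,0)$ and $s\le1$ on $[0,\infty)$. All integrals in $y$ are over $[-1,\infty)$. By \eqref{inv} and Fubini's theorem, on the event $\{N(-1)\ge k\}$,
\begin{equation}\label{dec}
\frac{\sqrt k}\gamma(T-\mu)=\sqrt k\int\{w(N/k)-w(s)\}\,dy=S+R,
\end{equation}
where, with $\psi(y):=\int_{-1}^yw'(s(v))\,dv$,
\begin{align*}
S&:=\frac1{\sqrt k}\int w'(s)(N-ks)\,dy=\frac1{\sqrt k}\sum_{l=1}^n\{\psi(Y_l)-E\psi(Y_l)\},\\
R&:=\sqrt k\int\{w(N/k)-w(s)-w'(s)(N/k-s)\}\,dy.
\end{align*}
We write
\begin{equation}\label{eps}
\sigma^2:=\Var S,\qquad \eps:=\sup_{|y|\le1}\Big(\frac{|y|}2-|s(y)-1|\Big)_+,\qquad\delta:=\frac1{\sqrt k}+\eps.
\end{equation}

\begin{remark}\label{remeps}
The number $\eps$ measures how flat $F$ is near the threshold $U(t)$. Since $|e^{-y}-1|\ge|y|/2$ on $[-1,1]$, we have $\eps\le\sup_{|y|\le1}|s(y)-e^{-y}|$. The limits \eqref{first} and \eqref{second} are locally uniform, so \eqref{inv} gives $\eps\to0$ under \eqref{first} and $\eps=O(|A(t)|)$ under \eqref{second}. If $F$ has a density with $xF'(x)/(1-F(x))\to1/\gamma$, then $s(0)=1$ and $-s'/s\to1$ uniformly, so $\eps=0$ for large $t$.
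\end{remark}

To measure dependence, write the sample as a function of independent random elements $\xi=(\xi_0,\dots,\xi_k)$, and let $\xi'$ be an independent copy of $\xi$. For $f=f(\xi)$, let $f^{(i)}$ be its value after $\xi_i$ is replaced by $\xi_i'$, and put $\Delta_if:=f-f^{(i)}$.

Partition $\{1,\dots,n\}$ into groups $B_1,\dots,B_k$, and put $N_b(y):=\#\{l\in B_b:Y_l>y\}$. Partition $[-1,\infty)$ into consecutive cells $J$ of length $|J|=k^{-1/2}$, with left endpoints $y_J$. We write $\|\cdot\|_m$ for the $L^m$ norm and, for a random function $f$ of $y$,
\[
\|f\|_{m,J}:=\Big(\frac1{|J|}\int_JE|f(y)|^m\,dy\Big)^{1/m}.
\]

\begin{definition}
The influence of $\xi_i$ on the group $B_b$ is $\theta_{ib}:=\sup_Je^{y_J/8}\|\Delta_iN_b\|_{4,J}$. The dependence constant is
\[
K:=\max\Big\{1,\Big(\frac1k\sum_{i=0}^k\kappa_i^4\Big)^{1/4}\Big\},\qquad
\kappa_i:=\sum_{j=0}^k\sum_{b=1}^k\min(\theta_{ib},\theta_{jb}).
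\]
\end{definition}

For a time series, the groups will be blocks of length about $n/k$, and $\xi_b$ will collect the innovations of block $b$. Each block then has a bounded expected number of exceedances, although its length tends to infinity. Measuring dependence by resampling innovations is due to Wu (2005), and a version for tail events is in Zhang (2021).

\section{Finite Sample and Asymptotic Results}
\subsection{A Berry--Esseen Inequality}
Let $\Phi$ be the standard normal distribution function. The following lemma combines the method of Chatterjee (2008) with the monotonicity argument of Shao and Zhang (2019, 2025), and allows a remainder in the manner of Chen and Shao (2007). We prove it in the form needed.

\begin{lemma}\label{stein}
Let $S$ and $R$ be any integrable functions of $\xi$, with $ES=0$ and $\Var S=\sigma^2>0$. Put $a_i=a_{ii}:=\|\Delta_iS\|_4$, assumed finite, and $a_{ij}:=\|\Delta_i\Delta_jS\|_4$ for $i\ne j$. Then
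\begin{multline*}
\sup_x|P(S+R\le\sigma x)-\Phi(x)|\\
\le\frac5{\sigma^2}\Big\{\sum_j\Big(\sum_ia_ia_{ij}\Big)^2\Big\}^{1/2}
+\frac3{\sigma^2}\sum_ia_i\|\Delta_iR\|_{4/3}+\frac{E|R|}\sigma.
\end{multline*}
\end{lemma}

\begin{proof}
Take $\sigma=1$, assume that the right side is finite, and put $W:=S+R$. Let $f$ be the bounded solution of Stein's equation $f'(z)-zf(z)=1\{z\le x\}-\Phi(x)$, with $f'(x)$ defined by the equation. The functions $f$, $f'$ and $zf(z)$ are bounded by 1 in absolute value, and $zf(z)$ is increasing (Chen \emph{et al.}, 2011, Lemma 2.3). So $g(z):=zf(z)+1\{z>x\}$ is increasing, $|g|\le2$, and $|f'(z)-f'(z')|\le|g(z)-g(z')|$. Hence
\begin{equation}\label{taylor}
|f(W)-f(W^{(i)})-f'(W)\Delta_iW|\le\Delta_iW\,\{g(W)-g(W^{(i)})\}.
\end{equation}
Let
\[
H_i:=S(\xi_0',\dots,\xi_{i-1}',\xi_i,\dots,\xi_k)-S(\xi_0',\dots,\xi_i',\xi_{i+1},\dots,\xi_k).
\]
Then $\sum_iH_i=S(\xi)-S(\xi')$ and $\|H_i\|_4=a_i$. Swapping $\xi_i$ and $\xi_i'$ changes the signs of $H_i$ and $\Delta_iW$, and interchanges $W$ and $W^{(i)}$. Therefore
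\begin{align*}
E\{Sf(W)\}&=\tfrac12\sum_iE[H_i\{f(W)-f(W^{(i)})\}],\\
E[|H_i|\Delta_iW\{g(W)-g(W^{(i)})\}]&=2E[|H_i|\Delta_iW\,g(W)].
\end{align*}
With Stein's equation and \eqref{taylor}, these identities give
\[
|P(W\le x)-\Phi(x)|\le E\Big|1-\tfrac12\sum_iH_i\Delta_iW\Big|+2E\Big|\sum_i|H_i|\Delta_iW\Big|+E|R|.
\]
Replacing $\Delta_iW$ by $\Delta_iS$ costs at most $\frac52\sum_ia_i\|\Delta_iR\|_{4/3}$. By the same swap, $\sum_iH_i\Delta_iS$ has mean 2 and $\sum_i|H_i|\Delta_iS$ has mean 0.

Finally, resampling one of $\xi_j,\xi_j'$ changes each of $H_i$ and $\Delta_iS$ by at most $a_{ij}$ in $L^4$. It thus changes either sum by at most $2\sum_ia_ia_{ij}$ in $L^2$. By the Efron--Stein inequality, either sum has variance at most $4\sum_j(\sum_ia_ia_{ij})^2$, and the lemma follows.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every sample and every weight as in Section 2 with $K<\infty$ and $\sigma>0$,
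\begin{equation}\label{BE}
\sup_x\Big|P\Big(\frac{\sqrt k\,(T-\mu)}{\gamma\sigma}\le x\Big)-\Phi(x)\Big|
\le C\,\frac{K^4}{\sigma^2}\Big(\frac1{\sqrt k}+\eps\Big).
\end{equation}
\end{theorem}

\begin{proof}
We bound integrals in $y$ cell by cell, using $\|\int_J|f|\,dy\|_m\le|J|\,\|f\|_{m,J}$, H\"older's inequality for the norms $\|\cdot\|_{m,J}$, and $\sum_J|J|e^{-cy_J}\le C_c$ for $c>0$.

\emph{The linear term.} Put $\nu_{ij}:=\sum_b\min(\theta_{ib},\theta_{jb})$. This matrix is symmetric, $\kappa_i=\sum_j\nu_{ij}$, and $\sum_i\kappa_i^2\le2kK^2$ by the Cauchy--Schwarz inequality. We have
\[
\|\Delta_iN\|_{4,J}\le\nu_{ii}e^{-y_J/8},\qquad
\|\Delta_i\Delta_jN_b\|_{4,J}\le2\min(\theta_{ib},\theta_{jb})e^{-y_J/8}\quad(i\ne j).
\]
So $a_{ij}\le C\nu_{ij}/\sqrt k$ for all $i,j$, and $a_i\le C\kappa_i/\sqrt k$. Moreover
\[
\sum_j\Big(\sum_i\kappa_i\nu_{ij}\Big)^2\le\sum_{i,j}\nu_{ij}\kappa_j\kappa_i^2
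\le\sum_{i,j}\nu_{ij}\frac{\kappa_j^3+2\kappa_i^3}3=\sum_i\kappa_i^4\le kK^4.
\]
Consequently
\begin{equation}\label{lin}
\Big\{\sum_j\Big(\sum_ia_ia_{ij}\Big)^2\Big\}^{1/2}\le\frac{CK^2}{\sqrt k},\qquad\sigma^2\le\sum_ia_i^2\le CK^2.
\end{equation}
By the second bound, \eqref{BE} is trivial for $\delta>1/8$ if $C$ is large. Assume from now on that $\delta\le1/8$.

\emph{The counts.} Put $Z(y):=\sqrt k\,|N(y)/k-s(y)|$. Apply Burkholder's inequality to the martingale differences $E(\Delta_iN(y)\mid\xi_0,\dots,\xi_i)$, and then Minkowski's inequality. For $m\ge2$ this gives
\begin{equation}\label{burk}
\|Z\|_{m,J}^2\le\frac{C_m}k\sum_i\|\Delta_iN\|_{m,J}^2,\qquad\text{so}\qquad\|Z\|_{4,J}\le CKe^{-y_J/8}.
\end{equation}
On the first cell, $s-1\ge7/16-\eps>1/4$. If $N(-1)<k$, then $Z\ge\sqrt k/4$ on all of that cell. Hence
\begin{equation}\label{bad}
P(N(-1)<k)\le CK^2/k.
\end{equation}

\emph{The remainder.} The difficulty is that $w'$ may jump at 1. Put
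\[
d(y):=\min(|y|,1),\qquad G(y):=\delta+\frac{\delta^2}{(\delta+d(y))^2}.
\]
Since $|J|\le\delta$, the function $G$ varies by a factor of at most 4 on each cell. Comparison with an integral gives
\begin{equation}\label{G}
\sum_J|J|\,e^{-cy_J}\sup_JG\le C_c\,\delta,\qquad c>0.
\end{equation}
By \eqref{eps} and the monotonicity of $s$, we have $d(y)\le2|s(y)-1|+2\eps$ for all $y\ge-1$. If $z\ge0$ and $|s(y)-1|\le(1+z)/\sqrt k$, it follows that $d(y)\le2\delta(1+z)$, and so $G(y)\ge(3+2z)^{-2}$. As also $G\ge k^{-1/2}$, we obtain
\begin{equation}\label{key}
\frac{1+z}{\sqrt k}+1\Big\{|s(y)-1|\le\frac{1+z}{\sqrt k}\Big\}\le CG(y)(1+z^2),\qquad z\ge0.
\end{equation}
Every weight satisfies
\[
|w'(x)-w'(s)|\le8|x-s|+8\cdot1\{|s-1|\le|x-s|\}.
\]
By \eqref{key}, this is at most $CG(1+z^2)$ when $|x-s|\le z/\sqrt k$. Integrate in $x$ between $s$ and $N/k$, and then between $N^{(i)}/k$ and $N/k$. We get
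\[
|R|\le C\int GZ(1+Z^2)\,dy,\qquad
|\Delta_iR|\le\frac C{\sqrt k}\int G\,|\Delta_iN|\,\{1+Z^2+(Z^{(i)})^2\}\,dy.
\]
Now use \eqref{burk}, \eqref{G} and $\|fZ^2\|_{4/3,J}\le\|f\|_{4,J}\|Z\|_{4,J}^2$. They yield
\begin{equation}\label{rem}
E|R|\le CK^3\delta,\qquad\|\Delta_iR\|_{4/3}\le CK^2\kappa_i\,\delta/\sqrt k.
\end{equation}
In particular $\sum_ia_i\|\Delta_iR\|_{4/3}\le CK^4\delta$. The theorem follows from Lemma \ref{stein}, \eqref{dec}, \eqref{lin}, \eqref{bad} and \eqref{rem}, since $\sigma\le CK$.
\end{proof}

\begin{corollary}\label{indep}
Let $X_1,\dots,X_n$ be independent, with arbitrary distributions, and let $\sigma>0$. If $s(y)\le De^{-3y/4}$ for $y\ge-1$, the left side of \eqref{BE} is at most $C_D\,\sigma^{-2}(k^{-1/2}+\eps)$, with $C_D$ depending only on $D$.
\end{corollary}

\begin{proof}
Assign the indices one at a time to the group with the smallest current value of $EN_b(-1)$. Then $EN_b(-1)\le1+s(-1)$ for every $b$. Take $\xi_b:=(X_l)_{l\in B_b}$ and $\xi_0$ constant, so that $\theta_{ib}=0$ for $i\ne b$. As $N_b(y)$ is a sum of independent indicators with bounded mean, $EN_b(y)^4\le C_DEN_b(y)$. Since $EN_b$ is non-increasing,
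\[
\kappa_b^4=\theta_{bb}^4\le C_D\sup_ye^{y/2}EN_b(y)\le C_D\Big\{EN_b(-1)+\int e^{y/2}EN_b(y)\,dy\Big\}.
\]
Summing over $b$ gives $K\le C_D$.
\end{proof}

\subsection{Stationary Sequences}
Let $(e_l)_{l\in\mathbb Z}$ be i.i.d., and let $X_l$ be a fixed measurable function of $(e_l,e_{l-1},\dots)$, with marginal $F$ satisfying \eqref{first}. Let $\mathcal F_l$ be generated by $(e_j)_{j\le l}$. A star indicates that $(e_l)_{l\le0}$ has been replaced by an independent copy $(e_l^*)_{l\le0}$. We make two assumptions.
\begin{itemize}
\item[(C1)] There is a fixed function $V_l\ge\max(X_l,0)$ of $(e_l,e_{l-1},\dots)$ with $P(V_0>x)=O(1-F(x))$ such that, for some $0<\beta<\min(1,1/\gamma)$, some $0<r<1$ and all $j\ge1$,
\[
E\big(|X_j-X_j^*|^\beta+|V_j-V_j^*|^\beta\ \big|\ e_l,e_l^*,\ l\le0\big)\le Cr^j\{V_0^\beta+(V_0^*)^\beta\}.
\]
\item[(C2)] For each $j\ge1$, given $X_0>x$, the pair $(X_0/x,\ \max(X_j,0)/X_0)$ converges in law, as $x\to\infty$, to a pair with independent components. Its second component is denoted by $\Theta_j$.
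\end{itemize}
Condition (C2) holds for every jointly regularly varying sequence whose right tail is not negligible relative to its left tail (Basrak and Segers, 2009). An i.i.d.\ sequence satisfies both conditions, with $\Theta_j=0$.

From now on $B_1,\dots,B_k$ are consecutive blocks of $\lfloor t\rfloor$ or $\lceil t\rceil$ indices, $\xi_b:=(e_l)_{l\in B_b}$ and $\xi_0:=(e_l)_{l\le0}$. Constants may depend on the model, and $n$ is large.

\begin{theorem}\label{stat}
Assume \eqref{first}, (C1) and (C2). Let $k$ be intermediate, with $k\ln k=o(n)$ unless the data are i.i.d. Let $T$ be either statistic in \eqref{cases}, with $L\to\infty$ in the second case. Then
\begin{equation}\label{var}
\sigma^2\to\sigma_\infty^2:=\frac43+2\sum_{j\ge1}E\,c(\Theta_j^{1/\gamma}),\qquad
c(z):=\begin{cases}2z-\frac23z^2,&0\le z\le1,\\[2pt]2-\frac2{3z},&z>1.\end{cases}
\end{equation}
Moreover $4/3\le\sigma_\infty^2<\infty$, and
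\begin{equation}\label{rate}
\sup_x\big|P\big(\sqrt k\,(T-\mu)\le\gamma\sigma x\big)-\Phi(x)\big|=O(k^{-1/2}+\eps)=o(1).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{main} and Remark \ref{remeps}, it is enough to prove \eqref{var} and $K=O(1)$. Regular variation and Potter's bounds give $s(y)\to e^{-y}$ and $s(y)\le Ce^{-3y/4}$ for $y\ge-1$.

\emph{Moments of the block counts.} Let $v:=U(t)e^{\gamma y}$ and $h(x):=(x/v)^\beta1\{x>v\}$. By Karamata's theorem, $Eh(2V_0)\le C(1-F(v))$. Also
\[
h(V_j)\le h(2V_j^*)+(2|V_j-V_j^*|/v)^\beta,
\]
and $V_j^*$ is independent of $\mathcal F_0$. The event $\{V_0^*\le v\}$ is independent of $(e_l)_{l\in\mathbb Z}$ and has probability at least $1/2$. Multiplying the last display by its indicator and using (C1), we find
\begin{equation}\label{drift}
E(h(V_j)\mid\mathcal F_0)\le C(1-F(v))+Cr^jh(V_0)\qquad\text{on }\{V_0>v\}.
\end{equation}
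Since $|B_b|(1-F(v))\le2s(y)\le C$, the sum of \eqref{drift} over $1\le j\le|B_b|$ is at most $Ch(V_0)$ on that event.

Now consider the sum of $P(V_{l_1}>v,\dots,V_{l_m}>v)$ over $l_1<\dots<l_m$ in $B_b$. Bound the last indicator by $h(V_{l_m})$, and sum out $l_m,\dots,l_2$ in turn, conditioning each time on the past up to the preceding index. The result is at most $C_m|B_b|Eh(V_0)\le C_ms(y)$. This bounds the factorial moments of $N_b(y)$, so for every integer $m\ge1$
\begin{equation}\label{block}
EN_b(y)^m\le C_me^{-3y/4}.
\end{equation}

\emph{Influences.} Once $U(t)e^{-\gamma}\ge1$, we have
\[
|Y_j-Y_j^*|\le\gamma^{-1}\ln(1+|X_j-X_j^*|)\le C|X_j-X_j^*|^{\beta/2}.
\]
As $EV_0^\beta<\infty$, condition (C1) gives
\begin{equation}\label{couple}
\|Y_j-Y_j^*\|_2\le Cr^{j/2}.
\end{equation}
Let $b\ge i+2$ and $l\in B_b$. Compare both $Y_l$ and $Y_l^{(i)}$ with the value obtained when $\xi_0,\dots,\xi_i$ are replaced by a third independent copy. By \eqref{couple}, $E|\Delta_iY_l|\le Cr^{(b-i-1)\lfloor t\rfloor/2}$. Hence
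\[
\|\Delta_iN_b\|_{m,J}^m\le(2t)^{m-1}\sqrt k\sum_{l\in B_b}E|\Delta_iY_l|
\le C_mt^m\sqrt k\,r^{(b-i-1)\lfloor t\rfloor/2}\le r^{b-i}
\]
for large $n$, because $\ln k=o(t)$. For i.i.d.\ data the left side is zero.

By \eqref{block}, the same quantity is at most $C_me^{-3y_J/4}$ for all $i$ and $b$, and it vanishes for $b<i$. Taking a geometric mean with exponents $1/3$ and $2/3$, we obtain, for all $i$ and $b$,
\begin{equation}\label{infl}
\|\Delta_iN_b\|_{m,J}^m\le C_m\,r^{|b-i|/3}e^{-y_J/2}.
\end{equation}
So $\theta_{ib}\le Cr^{|b-i|/12}$, and $\kappa_i\le\sum_b\theta_{ib}^{1/2}\sum_j\theta_{jb}^{1/2}\le C$. Thus $K=O(1)$.

\emph{The variance.} Put $\Gamma_j:=t\Cov(\psi(Y_0),\psi(Y_j))$, so that
\[
\sigma^2=\Gamma_0+2\sum_{j=1}^{n-1}(1-j/n)\Gamma_j.
\]
Take $v=U(t)$ in the definition of $h$. Since $w'(s)=0$ on $[-1,0)$, we have $|\psi(Y_l)|\le8(Y_l)_+\le Ch(V_l)$. By Karamata's theorem, $E(Y_0)_+^m$ and $E\{(Y_0)_+h(V_0)\}$ are $O(1/t)$. Hence \eqref{drift} gives $|\Gamma_j|\le C(t^{-1}+r^j)$.

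On the other hand, $\Gamma_j=tE[\psi(Y_0)\{\psi(Y_j)-\psi(Y_j^*)\}]$, so \eqref{couple} gives $|\Gamma_j|\le Ctr^{j/2}$. Together these yield
\begin{equation}\label{dom}
|\Gamma_j|\le Cr^j+C\min(t^{-1},tr^{j/2})\le Cr^{j/4}.
\end{equation}

In both cases of \eqref{cases}, $w'\to w_0'$ uniformly on $[0,1)$. So $\psi\to\psi_0$ locally uniformly, where $\psi_0(y):=2y-4+4e^{-y}$ for $y>0$ and $\psi_0:=0$ on $[-\infty,0]$. Let $\mathcal E$ be standard exponential and independent of $\Theta_j$, and put $\Theta_0:=1$. Given $Y_0>0$, the products $\psi(Y_0)\psi(Y_j)$ are bounded in $L^2$, and $t\{E\psi(Y_0)\}^2\to0$. Therefore (C2) gives
\[
\Gamma_j\to E\{\psi_0(\mathcal E)\,\psi_0(\mathcal E+\gamma^{-1}\ln\Theta_j)\}.
\]
Direct integration shows that
\[
E\psi_0(\mathcal E)=0,\qquad E\{\mathcal E\psi_0(\mathcal E)\}=1,\qquad E\{e^{-\mathcal E}\psi_0(\mathcal E)\}=-\tfrac16.
\]
Hence $E\{\psi_0(\mathcal E)\psi_0(\mathcal E+\ln z)\}=c(z)$ for $z\ge1$. For $0<z<1$, lack of memory shows that this expectation is $zc(1/z)=c(z)$, and for $z=0$ it is zero. Dominated convergence, with \eqref{dom}, proves \eqref{var} with a finite limit. The limit is at least $4/3$ because $c\ge0$.
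\end{proof}

In particular, under \eqref{first} alone, $\sqrt k(\hat\gamma-\gamma)$ has a limit law in these models if and only if the non-random sequence $\sqrt k(\mu-\gamma)$ converges. The second order condition serves to evaluate $\mu$, and we recover the two theorems of Caeiro and Prata Gomes (2014) on the PLPWM estimators as the i.i.d.\ case of the next result.

\begin{corollary}\label{recover}
Under the assumptions of Theorem \ref{stat} and \eqref{second},
\[
\hat\gamma=\gamma+\frac{\gamma\sigma_\infty}{\sqrt k}Z_k+b_\rho A(n/k)(1+o(1)),\qquad Z_k\overset d\to\mathcal N(0,1).
\]
If $\sqrt kA(n/k)\to\lambda\in\mathbb R$, then $k\ln k=o(n)$ holds automatically and the error in \eqref{rate} is $O(k^{-1/2})$. If also $\rho<0$ and $L\to\infty$, then
\[
\frac{\sqrt k}L\ln\frac{\hat Q(p)}{q_p}\overset d\to\mathcal N(\lambda b_\rho,\gamma^2\sigma_\infty^2).
\]
When $L=o(\sqrt k)$, the logarithm may be replaced by $\hat Q(p)/q_p-1$.
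\end{corollary}

\begin{proof}
For every $\eta>0$, the quotient on the left of \eqref{second} is bounded in absolute value by $C_\eta\max(1,x^{\rho+\eta})$, for $x\ge1$ and large $t$ (de Haan and Ferreira, 2006, Theorem B.2.18). Let $\mu_\gamma$ be the centring of $\hat\gamma$. Dominated convergence and integration by parts give
\[
\frac{k-1}k\mu_\gamma=\gamma+A(t)\Big\{\int_0^1w_0(x)x^{-\rho-1}dx+o(1)\Big\}=\gamma+b_\rho A(t)(1+o(1)).
\]
The first claim follows, the term $\gamma/(k-1)$ being absorbed in $Z_k$.

If $\sqrt kA(t)$ is bounded, then $\eps=O(k^{-1/2})$ by Remark \ref{remeps}. Also $\ln k=O(\ln t)=o(t)$, since $|A(t)|\ge t^{\rho-1}$ eventually.

For $\rho<0$, the same uniform bound gives $\ln q_p=\ln U(t)+\gamma L+O(|A(t)|)$ and $\int_0^1\ln U(t/x)\,dx=\ln U(t)+\gamma+O(|A(t)|)$. So the centring $\mu_Q$ of $L^{-1}\ln\hat Q(p)$ satisfies
\[
L\mu_Q-\ln q_p=(L-1)(\mu_\gamma-\gamma)+O(|A(t)|).
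\]
The remaining claims follow from \eqref{rate}.
\end{proof}

\begin{remark}
The original quantile theorem also uses $\rho<0$, since its proof divides by $\rho$.
\end{remark}

\subsection{Studentized Estimators}
The variance in \eqref{var} is unknown in practice. Block estimators of such variances are classical (see Kulik and Soulier, 2020). We show that, with the blocks already in use, studentization does not affect the rate.

Let $n_{b,i}$ be the number of the $i$ largest observations whose index lies in $B_b$, with ties broken arbitrarily. Put $\omega(x):=w'(x)\min\{1,\sqrt k(1-x)_+\}$ and
\[
P_b:=\sum_{i=1}^{k-1}\omega\Big(\frac ik\Big)\Big(n_{b,i}-\frac{i|B_b|}n\Big)\ln\frac{X_{n-i+1:n}}{X_{n-i:n}},\qquad
\hat v:=\Big(\frac1k\sum_{|b-b'|\le1}P_bP_{b'}\Big)_+.
\]

\begin{theorem}\label{stud}
Under the assumptions of Theorem \ref{stat},
\[
\sup_x\big|P\big(\sqrt k\,(T-\mu)\le x\sqrt{\hat v}\big)-\Phi(x)\big|=O(k^{-1/2}+\eps).
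\]
\end{theorem}

\begin{proof}
Let $\pi_b:=|B_b|/n\le2/k$, so that $EN_b=\pi_bks$. Define
\[
\Psi_b:=\int\omega(N/k)(N_b-\pi_bN)\,dy,\qquad\Psi_b^\circ:=\int w'(s)(N_b-EN_b)\,dy.
\]
Then $S=k^{-1/2}\sum_b\Psi_b^\circ$, and $P_b=\gamma\Psi_b$ on $\{N(-1)\ge k\}$. By \eqref{burk}, \eqref{block} and \eqref{infl}, for every integer $m\ge2$ the norms $\|\cdot\|_{m,J}$ of $N_b$, $\pi_bN$, $\Delta_iN$ and $Z$ are at most $C_me^{-y_J/(2m)}$.

Let $I:=[1-k^{-1/2},1]$. The function $\omega$ equals $w'$ outside $I$, and it is Lipschitz with $|\omega'|\le8+8\sqrt k\,1_I$. Hence \eqref{key} gives
\begin{align*}
|\omega(N/k)-w'(s)|&\le CG(1+Z^2),\\
|\Delta_i\,\omega(N/k)|&\le Ck^{-1/2}G\,|\Delta_iN|\,\{1+Z^2+(Z^{(i)})^2\}.
\end{align*}
Also $\pi_b|N-ks|\le2Z/\sqrt k$. Integrating cell by cell, with \eqref{G} and \eqref{infl}, we obtain for some $r_1<1$
\begin{align*}
\|\Psi_b^\circ\|_8&\le C,&\|\Delta_i\Psi_b^\circ\|_8&\le Cr_1^{|b-i|},\\
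\|\Psi_b-\Psi_b^\circ\|_8&\le C\delta,&\|\Delta_i\Psi_b\|_8&\le C\big(r_1^{|b-i|}+\delta/\sqrt k\big).
\end{align*}

Put $\hat\sigma^2:=k^{-1}\sum_{|b-b'|\le1}\Psi_b\Psi_{b'}$, and define $\tilde\sigma^2$ in the same way from the $\Psi_b^\circ$. The four bounds give
\[
\|\hat\sigma^2-\tilde\sigma^2\|_4\le C\delta,\qquad\|\Delta_i\tilde\sigma^2\|_4\le C/k,\qquad\|\Delta_i\hat\sigma^2\|_4\le C\delta/\sqrt k.
\]
By the Efron--Stein inequality, $\Var\tilde\sigma^2\le C/k$. By \eqref{dom},
\[
|E\tilde\sigma^2-\sigma^2|\le2\sum_{j>\lfloor t\rfloor}|\Gamma_j|\le Cr^{t/4}\le C/k,
\]
and for i.i.d.\ data the left side is zero. Thus $\|\hat\sigma^2-\sigma^2\|_2\le C\delta$.

Let $\chi:=\sigma\max(\hat\sigma^2,\sigma^2/2)^{-1/2}$. This is a bounded Lipschitz function of $\hat\sigma^2$, so $\|\chi-1\|_2\le C\delta$ and $\|\Delta_i\chi\|_4\le C\delta/\sqrt k$. Outside an event of probability $O(\delta)$ we have $N(-1)\ge k$ and $\hat\sigma^2\ge\sigma^2/2$, and then
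\[
\frac{\sqrt k\,(T-\mu)}{\sqrt{\hat v}}=\frac{S+\hat R}\sigma,\qquad\hat R:=R\chi+S(\chi-1).
\]
By \eqref{rem}, $E|\hat R|\le C\delta$. Furthermore
\[
\Delta_i\hat R=\chi\Delta_iR+(\chi-1)\Delta_iS+(S^{(i)}+R^{(i)})\Delta_i\chi.
\]
Here $a_i\le C/\sqrt k$, and $\|S+R\|_2\le8\|\int Z\,dy\|_2\le C$. So \eqref{rem} and H\"older's inequality give $\|\Delta_i\hat R\|_{4/3}\le C\delta/\sqrt k$. Lemma \ref{stein}, applied to $S$ and $\hat R$, and \eqref{lin} complete the proof.
\end{proof}

\begin{remark}
Since $\hat v\ge\gamma^2\sigma^2/2$ with probability $1-O(\delta)$, the interval $\hat\gamma\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat v/k}$ covers $\gamma$ with probability $1-\alpha+O(k^{-1/2}+\eps+\sqrt k\,|\mu_\gamma-\gamma|)$.
\end{remark}

\subsection{Optimality of the Rate}
Neither term in \eqref{BE} can be reduced in order, whatever centring and scaling are used. Let $d_n$ be the infimum of the Kolmogorov distances between the law of $\hat\gamma$ and the normal laws, and let $k$ be intermediate.

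\begin{theorem}\label{sharp}
(a) For i.i.d.\ strict Pareto data, $\eps=0$ eventually and $\liminf\sqrt k\,d_n>0$.

(b) There is $c_0>0$ with the following property. For every small $\eta>0$ there are samples, of even size $n\to\infty$, for which $K\le1/c_0$, $\sigma^2\to22/9$, $\eps=\eta/2$ and $\liminf d_n\ge c_0\eta$.
\end{theorem}

\begin{proof}
If $H$ is a normal distribution function, then $\Phi^{-1}\circ H$ is affine. For general $H$, consider three equidistant points at which $H$ stays away from 0 and 1. If $\Phi^{-1}\circ H$ has second difference $D$ there, the distance from $H$ to every normal law is at least a constant times $\min(|D|,1)$.

(a) By R\'enyi's representation, $\hat\gamma/\gamma$ has the law of $\sum_{j<k}2(k-j)\mathcal E_j/\{k(k-1)\}$, with independent standard exponential $\mathcal E_j$. Its skewness is asymptotic to $3\sqrt3/(2\sqrt k)$. By the classical Edgeworth expansion for independent summands (Petrov, 1975, Chapter VI), its standardized distribution function is
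\[
\Phi(x)+\frac{\sqrt3}{4\sqrt k}(1-x^2)\Phi'(x)+o(k^{-1/2}).
\]
At the points $-1,0,1$ this gives $D\sim-\sqrt3/(2\sqrt k)$.

(b) Let $W_1,\dots,W_{n/2}$ be i.i.d.\ with $P(W_i>x)=1/x$, $x\ge1$. Put $X_{2i-1}^\circ:=W_i$ and $X_{2i}^\circ:=W_i/2$. For this sample $\gamma=1$ and $U(t)=3t/4$. For $0\le\eta\le1$, let $X_l:=e^\eta X_l^\circ$ if $X_l^\circ>3t/4$, and $X_l:=X_l^\circ$ otherwise. This changes neither $U(t)$ nor $S$. Now $s(y)$ equals $e^{-y}$ for $y<0$, 1 on $[0,\eta]$, and $e^{\eta-y}$ for $y>\eta$. Hence $\eps=\eta/2$.

Form $k$ groups of whole pairs, as equal in size as possible, and let $\xi_b$ collect the $W_i$ of group $b$. Then $N_b(y)$ is at most twice a binomial variable with mean $O(e^{-y})$. So $K$ is bounded, uniformly in $\eta$.

Let $\hat\gamma^\circ$ be computed from the $X_l^\circ$. By \eqref{T}, $\hat\gamma=\hat\gamma^\circ+\eta\,w(N(0)/k)$. By \eqref{dec}, \eqref{bad} and \eqref{rem} with $\eta=0$, we have $\sqrt k(\hat\gamma^\circ-1)=S+o_p(1)$. Lyapunov's theorem, applied to the independent pairs, shows that $(S,(N(0)-k)/\sqrt k)$ converges to a centred normal vector $(S_1,S_2)$. The expected number of $W_i$ above $U(t)$ is $2k/3$, and therefore
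\begin{align*}
\Var S_1&=\tfrac23E\{\psi_0(\mathcal E)+\psi_0(\mathcal E-\ln2)\}^2=\tfrac{22}9,\qquad\Var S_2=\tfrac53,\\
\Cov(S_1,S_2)&=\tfrac23E\{\psi_0(\mathcal E);\,\mathcal E>\ln2\}=\tfrac23(\ln2-\tfrac12)\ne0.
\end{align*}
Thus $\sqrt k(\hat\gamma-1)$ converges in law to $S_1+2\eta(-S_2)_+$. The limit distribution function $H$ is continuous, so the convergence is uniform. Conditioning on $S_2$ and expanding in $\eta$ gives, for fixed $x$,
\[
\Phi^{-1}(H(x))=\frac{x-2\eta\,E\{(-S_2)_+\mid S_1=x\}}{\sqrt{22/9}}+O(\eta^2).
\]
The conditional expectation is strictly convex in $x$, because the correlation is neither 0 nor $\pm1$. Hence $|D|$ is of exact order $\eta$.
\end{proof}

\subsection{Comparison at Optimal Levels under Dependence}
Under the mixing conditions of Drees (2000) or Kulik and Soulier (2020), the Hill estimator has asymptotic bias $A(n/k)/(1-\rho)$ and asymptotic variance $\gamma^2\sigma_H^2/k$, where
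\[
\sigma_H^2=1+2\sum_{j\ge1}E\min(1,\Theta_j^{1/\gamma}).
\]
Suppose that this result and Corollary \ref{recover} both apply, with $\rho<0$. Since $4/3\le c(z)/\min(1,z)\le2$, the ratio $\tau:=\sigma_\infty^2/\sigma_H^2$ lies in $[4/3,2)$. The asymptotic root efficiency used by Caeiro and Prata Gomes (2014) becomes
\[
AREFF_{PLPWM|H}=\{\tau^\rho(1-\rho/2)\}^{1/(1-2\rho)}.
\]
By concavity of the logarithm, it exceeds 1 for some $\rho<0$ if and only if $\tau<\sqrt e$. Their formula is the case $\tau=4/3$, which is thus the most favourable one for the PLPWM estimator.

\section{Two Case Studies}
\emph{ARMA processes.} Let $X_l=\sum_{j\ge0}\phi_je_{l-j}$, with $\phi_0=1$ and $|\phi_j|\le C_0r_0^j$ for some $r_0<1$. Every causal ARMA process has this form. Suppose that $P(|e_0|>x)$ is regularly varying with index $-1/\gamma$, and that $P(e_0>x)/P(|e_0|>x)$ has a positive limit. Put $V_l:=C_0\sum_jr_0^j|e_{l-j}|$.

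Both $P(X_0>x)$ and $P(V_0>x)$ are asymptotic to positive multiples of $P(|e_0|>x)$, and $(X_l)$ is jointly regularly varying (Davis and Resnick, 1985; Kulik and Soulier, 2020). Moreover $|X_j-X_j^*|$ and $|V_j-V_j^*|$ are at most $r_0^j(V_0+V_0^*)$. Hence (C1) and (C2) hold.

The noise need not have a density, and the process need not be mixing. For example, let $X_l=X_{l-1}/2+e_l$, with integer noise taking both parities. Then $2^jX_j\equiv X_0\pmod1$ for every $j\ge1$, so strong mixing fails, while Theorems \ref{stat} and \ref{stud} apply.

For $X_l=\phi X_{l-1}+e_l$ with $0<\phi<1$, we have $\Theta_j=\phi^j$. With $\zeta:=\phi^{1/\gamma}$,
\[
\sigma_\infty^2=\frac43\,\frac{1+3\zeta+\zeta^2}{1-\zeta^2},\qquad\tau=\frac43\Big\{1+\frac\zeta{(1+\zeta)^2}\Big\}.
\]
So $\tau>\sqrt e$ when $\zeta\ge0.624$, and $AREFF_{PLPWM|H}$ is then below 1 for every $\rho<0$.

\medskip
\emph{GARCH(1,1) processes.} Let $X_l=\Sigma_le_l$ and $\Sigma_{l+1}^2=\alpha_0+M_l\Sigma_l^2$, where $M_l:=\alpha_1e_l^2+\beta_1$, with $\alpha_0,\alpha_1>0$ and $\beta_1\ge0$. Assume that $EM_0^{1/(2\gamma)}=1$, that $\ln M_0$ is non-arithmetic given $M_0>0$, that $P(e_0>0)>0$, and that $e_0$ has a finite absolute moment of some order above $1/\gamma$.

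The stationary solution satisfies $P(\Sigma_0>x)\sim c_1x^{-1/\gamma}$ with $c_1>0$ (Goldie, 1991). The difference between $X_j$ and $\Sigma_0e_j(M_0\cdots M_{j-1})^{1/2}$ has a finite moment of order above $1/\gamma$. So the multivariate Breiman lemma (Basrak \emph{et al.}, 2002) gives $P(X_0>x)\sim c_2x^{-1/\gamma}$, $c_2>0$, and (C2).

Put $V_l:=\Sigma_{l+1}/\sqrt{\alpha_1}\ge|X_l|$. Since $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$, both $|X_j-X_j^*|$ and $|V_j-V_j^*|$ are at most $(M_1\cdots M_j)^{1/2}\max(V_0,V_0^*)$. By Jensen's inequality, $EM_0^{\beta/2}<1$ for $0<\beta<1/\gamma$. Thus (C1) holds.

\section{Concluding Comments}
\begin{itemize}
\item The PLPWM estimators satisfy the inequality \eqref{BE} without independence, stationarity or a second order condition, and its dependence on $k$ and $\eps$ is of optimal order.
\item For the processes of Section 4, under \eqref{second} and $\sqrt kA(n/k)\to\lambda$, the standardized and the studentized estimators are within $O(k^{-1/2})$ of the normal law.
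\item The rates refer to the explicit centring $\mu$ in \eqref{T}. Condition \eqref{second} identifies the leading term of the bias, but gives no rate for that approximation.
\item The proof uses the continuity of $w$ at 1, so it does not cover the Hill estimator. We have also not bounded $K$ for processes whose dependence decays more slowly than geometrically.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{bdm} Basrak, B., Davis, R.A., Mikosch, T.: Regular variation of GARCH processes. Stochastic Process. Appl. \textbf{99}, 95--115 (2002)
\bibitem{bs} Basrak, B., Segers, J.: Regularly varying multivariate time series. Stochastic Process. Appl. \textbf{119}, 1055--1080 (2009)
\bibitem{bt} Boucheron, S., Thomas, M.: Tail index estimation, concentration and adaptivity. Electron. J. Stat. \textbf{9}, 2751--2792 (2015)
\bibitem{cms} Caeiro, F., Mateus, A., Soltane, L.: A class of weighted Hill estimators. Comput. Math. Methods \textbf{3} (2021)
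\bibitem{cpg} Caeiro, F., Prata Gomes, D.: A log probability weighted moment estimator of extreme quantiles. arXiv:1401.3383 (2014)
\bibitem{cha} Chatterjee, S.: A new method of normal approximation. Ann. Probab. \textbf{36}, 1584--1610 (2008)
\bibitem{cg} Chavez-Demoulin, V., Guillou, A.: Extreme quantile estimation for $\beta$-mixing time series and applications. Insurance Math. Econom. \textbf{83}, 59--74 (2018)
\bibitem{cgs} Chen, L.H.Y., Goldstein, L., Shao, Q.-M.: Normal Approximation by Stein's Method. Springer (2011)
\bibitem{cs} Chen, L.H.Y., Shao, Q.-M.: Normal approximation for nonlinear statistics using a concentration inequality approach. Bernoulli \textbf{13}, 581--599 (2007)
\bibitem{cp} Cheng, S., Pan, J.: Asymptotic expansions of estimators for the tail index with applications. Scand. J. Statist. \textbf{25}, 717--728 (1998)
\bibitem{cdm} Cs\"org\H o, S., Deheuvels, P., Mason, D.: Kernel estimates of the tail index of a distribution. Ann. Statist. \textbf{13}, 1050--1077 (1985)
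\bibitem{cv} Cs\"org\H o, S., Viharos, L.: Asymptotic normality of least-squares estimators of tail indices. Bernoulli \textbf{3}, 351--370 (1997)
\bibitem{dr} Davis, R., Resnick, S.: Limit theory for moving averages of random variables with regularly varying tail probabilities. Ann. Probab. \textbf{13}, 179--195 (1985)
\bibitem{d00} Drees, H.: Weighted approximations of tail processes for $\beta$-mixing random variables. Ann. Appl. Probab. \textbf{10}, 1274--1301 (2000)
\bibitem{d03} Drees, H.: Extreme quantile estimation for dependent data, with applications to finance. Bernoulli \textbf{9}, 617--657 (2003)
\bibitem{eh} Einmahl, J.H.J., He, Y.: Extreme value inference for heterogeneous power law data. Ann. Statist. \textbf{51}, 1331--1356 (2023)
\bibitem{go} Goldie, C.M.: Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab. \textbf{1}, 126--166 (1991)
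\bibitem{hf} de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer (2006)
\bibitem{hs} Haeusler, E., Segers, J.: Assessing confidence intervals for the tail index by Edgeworth expansions for the Hill estimator. Bernoulli \textbf{13}, 175--194 (2007)
\bibitem{hcg} Henriques-Rodrigues, L., Caeiro, F., Gomes, M.I.: Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308 (2026)
\bibitem{hi} Hill, J.B.: On tail index estimation for dependent, heterogeneous data. Econometric Theory \textbf{26}, 1398--1436 (2010)
\bibitem{hsi} Hsing, T.: On tail index estimation using dependent data. Ann. Statist. \textbf{19}, 1547--1569 (1991)
\bibitem{ks} Kulik, R., Soulier, P.: Heavy-Tailed Time Series. Springer (2020)
\bibitem{lst} Lederer, J., Sabourin, A., Taheri, M.: Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371 (2025)
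\bibitem{pe} Petrov, V.V.: Sums of Independent Random Variables. Springer (1975)
\bibitem{sz19} Shao, Q.-M., Zhang, Z.-S.: Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. Ann. Probab. \textbf{47}, 61--108 (2019)
\bibitem{sz25} Shao, Q.-M., Zhang, Z.-S.: Berry--Esseen bounds for functionals of independent random variables. Stochastic Process. Appl. (2025)
\bibitem{wu} Wu, W.B.: Nonlinear system theory: another look at dependence. Proc. Natl. Acad. Sci. USA \textbf{102}, 14150--14154 (2005)
\bibitem{zh} Zhang, T.: High-quantile regression for tail-dependent time series. Biometrika \textbf{108}, 113--126 (2021)
\end{thebibliography}
\end{document}
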